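# A Short Proof of Exponential Convergence for Iterative Markovian Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Markovian Fitting (IMF) computes a Schrödinger Bridge by alternating stochastic interpolation and Markovian projection. Gentiloni Silveri, Conforti and Durmus gave exponential rates for IMF with strongly and weakly log-concave marginals. Their argument relies on the time reversal of the Markovian projection and on imported convexity theorems for Schrödinger potentials. We give short proofs that need neither. For Brownian and isotropic Ornstein–Uhlenbeck references, we prove their strongly log-concave theorem in full and improve its contraction factor from $O(T^{-1})$ to $O(T^{-2})$. We also show that their stated rates are false for general references and, in the weakly log-concave regime, even for Brownian motion. We prove corrected statements in both cases.

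## 1 Introduction

The Schrödinger Bridge (SB) problem asks for the process with prescribed initial and final laws that is closest, in Kullback–Leibler (KL) divergence, to a reference diffusion. Its solution carries one distribution to another in finite time, which explains its use in generative modeling. IMF [Pel23, SDCD23] approximates this solution by a sequence of couplings of the two laws.

Gentiloni Silveri, Conforti and Durmus [GCD25] gave the first non-asymptotic rates for IMF in this setting. They split the time interval in two, reverse the Markovian projection on the second half, and control both drifts through convexity estimates for the Schrödinger potentials.

We start from a different observation. Given its final point, an interpolant at time $t$ is a noisy copy of its initial point, and noise contracts the KL divergence. This contraction cancels the singularity of the drift at the final time, so no time reversal is needed. The only convexity we need follows from Hölder's inequality.

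The convexity estimates quoted in [GCD25] concern the Brownian reference. In that case, and for isotropic Ornstein–Uhlenbeck references, Theorem 1 implies their strongly log-concave theorem with its stated constant. Their statements cannot be proved in their full generality, because they admit counterexamples (Proposition 5). Theorem 2 and Corollary 4 are corrected versions. For non-quadratic potentials, the corollary carries one additional hypothesis.

**Outline of the Paper.** Section 2 recalls the SB problem and IMF. Section 3 states the results and compares them with earlier work. Appendix A contains the proofs. Appendix B contains the counterexamples, which the proofs do not use.

**Notation.** We write $\Pi(\mu,\nu)$ for the set of couplings, $\mathscr W_2$ for the Wasserstein distance, $\mathscr I$ for the relative Fisher information, and $\mathfrak p_\zeta$ for the density of $\zeta$. For random elements, $\mathrm{KL}(Z|Z')$ is the divergence between their laws, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$.

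## 2 Schrödinger Bridge Problem and Iterative Markovian Fitting

**Schrödinger Bridge problem.** Let $\mathrm R^U$ be the reversible path measure on $[0,T]$ of
$$d\mathbf X_t=-\nabla U(\mathbf X_t)\,dt+\sqrt2\,dB_t,\qquad \mathbf X_0\sim\mathbf m\propto e^{-U},$$
and let $p_s(z|x)$ be its transition density over a time $s$. The following assumptions are in force throughout.

**H1.** The equation has a unique stationary solution, or $U=0$.

**H2.** Some $\pi\in\Pi(\mu,\nu)$ has $\mathrm{KL}(\pi|\mathrm R^U_{0,T})<\infty$.

The minimizer of $\mathrm{KL}(\cdot|\mathrm R^U_{0,T})$ over $\Pi(\mu,\nu)$ is then the unique coupling of the form [Nut21]
$$\pi^\star(dx,dz)=e^{-\varphi(x)-\psi(z)}\,p_T(z|x)\,\mathbf m(dx)\,dz.\tag{1}$$

**Iterative Markovian Fitting.** One iteration maps $\pi\in\Pi(\mu,\nu)$ to $\pi^+\in\Pi(\mu,\nu)$.

*Step 1 (stochastic interpolant).* Draw $(Y_0,Y_T)\sim\pi$ and join these points by a bridge of $\mathrm R^U$. The process $Y$ has drift $b_t(Y_t,Y_T)$, where
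$$b_t(y,z)=2\nabla_y\log p_{T-t}(z|y)-\nabla U(y).$$

*Step 2 (Markovian projection).* Set $f_t(y)=\mathbb E[b_t(Y_t,Y_T)\mid Y_t=y]$. Let $X$ be a continuous solution of $dX_t=f_t(X_t)\,dt+\sqrt2\,dB_t$ with the same one-time marginals as $Y$. Then $\pi^+$ is the law of $(X_0,X_T)$.

A star marks the objects built from $\pi^\star$. It is classical that $Y^\star$ is a Markov diffusion with drift $f^\star$ [Léo14]. As in [GCD25], we take the algorithm to be well defined: $X$ exists (see [BS13]), $p$ is positive and $C^{1,2}$, and $f^\star$ is locally bounded on $(0,T)\times\mathbb R^d$.

We say that IMF *converges at rate $\rho$* if $\mathrm{KL}(\pi^+|\pi^\star)\le\rho\,\mathrm{KL}(\pi|\pi^\star)$ for every $\pi\in\Pi(\mu,\nu)$. The iterates then satisfy
$$\mathrm{KL}(\pi^{(n)}|\pi^\star)\le\rho^n\,\mathrm{KL}(\pi^{(0)}|\pi^\star),\qquad n\in\mathbb N.$$

## 3 Main Results

Let $\vartheta_L(r)=2\sqrt L\tanh(r\sqrt L/2)$. A positive $C^1$ function $e^{-V}$ belongs to $\mathcal C(\lambda,L)$ if
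$$\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\lambda r^2-r\,\vartheta_L(r)\qquad\text{for all }x,y,\text{ where } r=|x-y|.$$
The case $L=0$ is strong log-concavity, and $L>0$ is weak log-concavity. Unless stated otherwise,
$$\mu\in\mathcal C(\alpha_\mu,L_\mu),\qquad\nu\in\mathcal C(\alpha_\nu,L_\nu),\qquad\alpha_\mu,\alpha_\nu>0.$$
The hypotheses of [GCD25] on the reference can be written as follows.

**H3.** For $0<s\le T$ and all $y$, the map $z\mapsto\nabla_y\log p_s(z|y)$ is $L_U/(2s)$-Lipschitz.

**H4.** For some $\alpha,L\ge0$, all $0<t<T$ and all $y$, the function $(x,z)\mapsto p_t(x|y)\,p_{T-t}(z|y)$ belongs to $\mathcal C(\alpha,L)$.

Put $\alpha_\varphi=\alpha_\mu-T^{-1}$, $\alpha_\psi=\alpha_\nu-T^{-1}$, $\Sigma=\alpha_\varphi+\alpha_\psi+\alpha$ and $M=\max\{L_\mu,L_\nu,L\}$. For $T>\max\{\alpha_\mu^{-1},\alpha_\nu^{-1}\}$, Theorems 1 and 2 of [GCD25] state the rates
$$\rho_{\rm s}=\frac{L_U}{T\Sigma}\quad(M=0),\qquad\qquad\rho_{\rm w}=\frac{L_U}{4T\Sigma}\,e^{9M/\Sigma}\quad(M>0).$$

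In the next two subsections $U(x)=a|x|^2/2$ with $a\ge0$. We set $S(t)=\sinh(at)/a$, read as $t$ when $a=0$, and
$$\kappa=4S(T)^2\alpha_\mu\alpha_\nu.$$

### 3.1 Strongly Log-Concave Setting

**Theorem 1.** *If $L_\mu=L_\nu=0$ and $\kappa\ge1$, then IMF converges at rate*
$$\rho=\frac4{(1+\sqrt\kappa)^2}.$$

**Remark 1 (this implies the stated rate).** Suppose that $A=T\alpha_\mu>1$ and $B=T\alpha_\nu>1$. Put $P=AB$ and $x=aT$. Then $\kappa>4$, and $(\sinh x/x)^2\ge1+x^2/3$ gives
$$1/\rho\ge P+\tfrac54+\tfrac{x^2}3.$$
The explicit kernel forces $L_U\ge1$ and $T\alpha\le\frac x2(1+\coth x)\le\frac12+\frac x2+\frac{x^2}6$. Since $\frac x2-\frac{x^2}6\le\frac38$, we obtain $\rho\le\rho_{\rm s}$ whenever $T(\alpha_\varphi+\alpha_\psi)\le P+\frac13$. This holds because $A+B-2\le P-1$.

Theorem 5 of [GCD25], which also uses upper Hessian bounds, is covered as well. Its constants satisfy $T(\alpha_\varphi+\alpha_\psi)\le(A+B)(1+\delta)-2$, where $\delta\in(0,\frac23)$ solves $\delta(1+\delta)=1/P$. This is at most $P-1+\delta+\frac1{1+\delta}\le P+\frac13$.

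### 3.2 Weakly Log-Concave Setting

**Theorem 2.** *Let $K=\kappa\,e^{-L_\mu/\alpha_\mu}$. Then IMF converges at rate*
$$\rho=e^{L_\nu/\alpha_\nu}\,\frac{\log K}{K-1},$$
*where the quotient equals $1$ at $K=1$.*

**Remark 2.** For fixed marginals this is $O(T^{-2}\log T)$, so it is smaller than $\rho_{\rm w}$ for all large $T$.

### 3.3 General Reference Measures

We say that $\zeta$ satisfies $\mathrm{T2}(\lambda)$ if $\mathscr W_2^2(\cdot,\zeta)\le\frac2\lambda\mathrm{KL}(\cdot|\zeta)$.

**Theorem 3.** *Assume H3, and let $\mu,\nu$ be any marginals with finite second moments. Suppose that, almost surely, the law of $Y_0^\star$ given $Y_T^\star$ satisfies $\mathrm{T2}(\lambda_0)$ and the law of $Y_T^\star$ given $Y_0^\star$ satisfies $\mathrm{T2}(\lambda_1)$. Then IMF converges at rate $L_U^2/(T\sqrt{\lambda_0\lambda_1})$.*

**Corollary 4.** *(i) For every positive definite quadratic $U$, IMF converges at rate*
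$$\frac1{T\sqrt{\alpha_\mu\alpha_\nu}}\exp\Big(\frac{L_\mu}{2\alpha_\mu}+\frac{L_\nu}{2\alpha_\nu}\Big).$$
*(ii) Assume H3, H4, $m:=\min\{\alpha_\varphi,\alpha_\psi\}+\alpha>0$, and*
$$e^{-\varphi}\in\mathcal C(\alpha_\varphi,L_\mu),\qquad e^{-\psi}\in\mathcal C(\alpha_\psi,L_\nu).\tag{2}$$
*Then IMF converges at rate $L_U^2\,e^{4M/m}/(Tm)$. Condition (2) holds whenever $-\nabla_z^2\log p_T(z|x)\preceq T^{-1}\mathrm{Id}$ for all $x,z$.*

Some correction to the stated rates is unavoidable.

**Proposition 5.** *Under the hypotheses of [GCD25]:*

*(a) the rate $\rho_{\rm s}$ fails for some smooth $U$ on $\mathbb R^2$ and Gaussian marginals;*

*(b) the rate $\rho_{\rm w}$ fails for $U=0$ and some marginals on $\mathbb R$.*

**Remark 3.** Four steps in [GCD25] need repair.

- The Hessian of $\varphi(x)+\psi(z)$ is bounded below by $\min\{\alpha_\varphi,\alpha_\psi\}$, not by the sum.
- Squaring the Lipschitz bound in H3 produces $L_U^2$.
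- A factor $4$ is dropped between the log-Sobolev and Talagrand inequalities.
- Condition (2) is used for every $U$, but it can fail. If $U=a|x|^2/2$, $\mu=\nu=\mathbf m$ and $aT>1$, the potentials are constant while $\alpha_\varphi>0$.

After these repairs, that argument gives the rate $L_U^2e^{9M/m}/(Tm)$ under (2). Corollary 4(ii) contains this statement.

### 3.4 Related Literature and Our Contribution

Asymptotic convergence of IMF was proved in [Pel23, SDCD23]. Sokolov and Korotin [SK25] obtained an exponential rate on finite state spaces, and [Kho24] analyzes a related procedure. The closest work is [GCD25], from which we take the idea of bounding a drift error by a transport inequality for a conditional law.

The other tools are also known. The convexity in Lemma 6 is standard in entropic transport; see [CP23]. Functional inequalities for the two conditional laws of $\pi^\star$ are used in [CLP23] to study a different dynamics. The contraction under Gaussian noise appears in [CCSW22, KO24]. Lemma 8 is an instance of the shifted Girsanov method of [ATW06], applied to two different drifts as in [AC24]. The last step in the proof of Theorem 3 is the entropy inequality of [SDCD23, Lemma 6], applied on two subintervals. Our contribution is the way these tools are combined, the resulting rates, and the counterexamples.

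## 4 Conclusion

Exponential convergence of IMF follows from the smoothing effect of the reference bridge and a transport inequality, without reversing the Markovian projection. Two questions are not settled here. For anisotropic quadratic $U$ we prove Corollary 4(i), but not the exact constant $\rho_{\rm s}$. For non-quadratic $U$, we do not know whether (2) can be dropped from Corollary 4(ii).

## A Proof of the Main Results

Fix $\pi\in\Pi(\mu,\nu)$ with $H:=\mathrm{KL}(\pi|\pi^\star)<\infty$. The drift error is $e_t=(f_t-f^\star_t)(X_t)$.

### A.1 Preliminaries on Functional Inequalities

We freely use the chain rule, data processing, joint convexity and weak lower semicontinuity of KL. We say that $\zeta$ satisfies $\mathrm{LSI}(\lambda)$ if $\mathrm{KL}(\cdot|\zeta)\le\frac1{2\lambda}\mathscr I(\cdot|\zeta)$. We need five general facts.

**(F1)** A probability density in $\mathcal C(\lambda,L)$ with $\lambda>0$ satisfies $\mathrm{LSI}(\lambda e^{-L/\lambda})$. For $L=0$, the only case needed for Theorem 1, this is the Bakry–Émery criterion. For $L>0$ it is [CLP23, Theorem 5.7].

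**(F2)** $\mathrm{LSI}(\lambda)$ implies $\mathrm{T2}(\lambda)$ and $\mathrm{Cov}(\zeta)\preceq\lambda^{-1}\mathrm{Id}$ [BGL14]. In particular, the squared distance between the means of $\xi$ and $\zeta$ is at most $\frac2\lambda\mathrm{KL}(\xi|\zeta)$.

**(F3)** If $\zeta$ satisfies $\mathrm{LSI}(\lambda)$ and $\gamma_s=\mathrm N(0,s\,\mathrm{Id})$, then [KO24, Theorem 1.6]
$$\mathrm{KL}(\xi*\gamma_s|\zeta*\gamma_s)\le\frac{\mathrm{KL}(\xi|\zeta)}{1+\lambda s}.$$
Indeed, the left side has derivative $-\frac12\mathscr I(\xi*\gamma_s|\zeta*\gamma_s)$, and $\zeta*\gamma_s$ satisfies $\mathrm{LSI}(\lambda/(1+\lambda s))$.

**(F4)** On $[s,t]$, let $dZ'_u=g_u(Z'_u)\,du+\sigma\,dB'_u$ and $dZ_u=(g_u(Z_u)+c_u)\,du+\sigma\,dB_u$. Assume that $g$ is locally bounded, $c$ is progressively measurable, and $\mathbb E\int_s^t|c_u|\mathbf 1_{|Z_u|\le R}\,du<\infty$ for all $R$. If $\mathrm{KL}(Z_s|Z'_s)<\infty$, then
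$$\int_s^t\frac{\|\mathbb E[c_u|Z_u]\|_2^2}{2\sigma^2}\,du\ \le\ \mathrm{KL}(Z_{[s,t]}|Z'_{[s,t]})-\mathrm{KL}(Z_s|Z_s')\ \le\ \int_s^t\frac{\|c_u\|_2^2}{2\sigma^2}\,du.$$
This is Girsanov's entropy formula [Léo12], in which $c_u$ is conditioned on the past of $Z$, together with Jensen's inequality.

**(F5)** A mixture of positive $C^1$ log-convex functions is log-convex, by Hölder's inequality. If it is finite almost everywhere, convexity makes it finite everywhere and $C^1$.

### A.2 Contractivity Properties of the Markovian Projection

**Normalization.** Let $U=a|x|^2/2$. The bridge from $x$ to $z$ is Gaussian, with mean and covariance
$$\frac{S(T-t)x+S(t)z}{S(T)},\qquad\frac{2S(t)S(T-t')}{S(T)}\,\mathrm{Id}\quad(t\le t').$$
We apply the classical change of time and scale. For $q_0,q_1>0$ with $2q_0q_1S(T)=1$, set
$$w(t)=2q_1S(T-t)+2q_0S(t),\qquad\tau(t)=\frac{2q_0S(t)}{w(t)},\qquad\bar Y_{\tau(t)}=\frac{Y_t}{w(t)}.\tag{3}$$
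Then $\tau'=2/w^2$. Comparing means and covariances shows that $\bar Y$ is a standard Brownian bridge on $[0,1]$ from $q_0Y_0$ to $q_1Y_T$.

The new drift is an affine function of the old one, with coefficients depending only on $(t,Y_t)$. So (3) commutes with the Markovian projection. It also preserves KL, and it turns the cross term $e^{\langle x,z\rangle/(2S(T))}$ of (1) into $e^{\langle x,z\rangle}$.

Take $q_1=\sqrt{\alpha_\nu}$, and write $\ell_\mu=L_\mu/\alpha_\mu$ and $\ell_\nu=L_\nu/\alpha_\nu$. A dilation by $q$ maps $\mathcal C(\lambda,L)$ to $\mathcal C(\lambda/q^2,L/q^2)$. For Theorems 1 and 2 we may therefore work on $[0,1]$ with unit noise and
$$\mu\in\mathcal C(\kappa,\kappa\ell_\mu),\qquad\nu\in\mathcal C(1,\ell_\nu),$$
$$\pi^\star(x,z)=F(x)G(z)e^{\langle x,z\rangle},\qquad f_t(y)=\frac{\mathbb E[Y_1|Y_t=y]-y}{1-t}.$$

**Lemma 6.** *The law of $Y_0^\star$ given $Y_1^\star$ satisfies $\mathrm{LSI}(K)$, with $K=\kappa e^{-\ell_\mu}$. The law of $Y_1^\star$ given $Y_t^\star$ satisfies $\mathrm{LSI}(e^{-\ell_\nu}/(1-t))$. If $\ell_\nu=0$, then $-(1-t)^{-1}\mathrm{Id}\preceq\nabla f_t^\star\preceq0$.*

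*Proof.* The first marginal constraint reads $F(x)=\mathfrak p_\mu(x)/\int e^{\langle x,z\rangle}G(z)\,dz$. The denominator is log-convex by (F5), so $F\in\mathcal C(\kappa,\kappa\ell_\mu)$. Likewise $G\in\mathcal C(1,\ell_\nu)$. By Bayes' rule, the two conditional densities are proportional to
$$x\mapsto F(x)e^{\langle x,z\rangle},\qquad z\mapsto G(z)\exp\Big(\frac{\langle y,z\rangle}{1-t}-\frac{t|z|^2}{2(1-t)}\Big).$$
They lie in $\mathcal C(\kappa,\kappa\ell_\mu)$ and $\mathcal C(\frac1{1-t},\ell_\nu)$, so (F1) applies. Differentiating in $y$ gives
$$\nabla f_t^\star(y)=\frac{\mathrm{Cov}(Y_1^\star|Y_t^\star=y)}{(1-t)^2}-\frac{\mathrm{Id}}{1-t},$$
and (F2) gives the last claim. ∎

**Lemma 7.** *For $0<t<1$,*
$$\|e_t\|_2^2\le\frac{2e^{\ell_\nu}H}{1-t+Kt}.$$

*Proof.* The vector $(1-t)(f_t-f_t^\star)(y)$ is the difference between the conditional means of $Y_1$ and $Y_1^\star$ given position $y$ at time $t$. Since $X_t$ has the law of $Y_t$, Lemma 6, (F2) and the chain rule give
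$$\|e_t\|_2^2\le\frac{2e^{\ell_\nu}}{1-t}\,\mathrm{KL}\big((Y_t,Y_1)\,\big|\,(Y_t^\star,Y_1^\star)\big).$$
Now condition on the final point, whose law is $\nu$ for both processes. Given $Y_1=z$, the variable $(Y_t-tz)/(1-t)$ is $Y_0$ plus independent Gaussian noise of variance $t/(1-t)$. The same holds for $Y^\star$. By Lemma 6 and (F3),
$$\mathrm{KL}\big((Y_t,Y_1)\,\big|\,(Y_t^\star,Y_1^\star)\big)\le\frac{\int\mathrm{KL}\big(\pi(\cdot|z)\,|\,\pi^\star(\cdot|z)\big)\,\nu(dz)}{1+Kt/(1-t)}=\frac{(1-t)H}{1-t+Kt}.\qquad∎$$

Lemma 7 and Girsanov's formula already give exponential convergence. The next lemma removes a logarithm from the rate by comparing only the endpoints.

**Lemma 8.** *Let $\ell_\nu=0$. If $\|e_t\|_2\le h(t)$ with $h$ continuous and nonincreasing on $[0,1]$, then $\mathrm{KL}(\pi^+|\pi^\star)\le\frac12\big(\int_0^1h\big)^2$.*

*Proof.* Fix $c>\int_0^1h$, and set $u(t)=\int_t^1(c-h)$ and $k=c/u$. Since $h$ is nonincreasing, $u>0$ on $[0,1)$. Moreover $u(1)=0$ and $u'=h-ku$. Using the Brownian motion that drives $X$, solve on $[0,1)$
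$$dZ_t=\big(f_t^\star(Z_t)+k(t)(X_t-Z_t)\big)\,dt+dB_t,\qquad Z_0=X_0.$$
This equation is well posed by Lemma 6. The difference $\eta=X-Z$ is absolutely continuous, and $\nabla f_t^\star\preceq0$ gives $\frac d{dt}|\eta_t|\le|e_t|-k(t)|\eta_t|$ almost everywhere. By the Grönwall and Minkowski inequalities,
$$\|\eta_t\|_2\le\int_0^te^{-\int_s^tk}\,h(s)\,ds\le u(t).$$
Thus $\|k(t)\eta_t\|_2\le c$, and (F4) yields $\mathrm{KL}((Z_0,Z_t)|(Y_0^\star,Y_t^\star))\le c^2/2$. As $t\to1$ we have $u(t)\to0$, so $(Z_0,Z_t)\to(X_0,X_1)$ in probability. Lower semicontinuity gives $\mathrm{KL}(\pi^+|\pi^\star)\le c^2/2$. Let $c$ decrease to $\int_0^1h$. ∎

### A.3 Proof of the Main Theorems

*Proof of Theorem 1.* By Lemma 7 we may apply Lemma 8 with $h(t)=\sqrt{2H/(1-t+\kappa t)}$, which is nonincreasing because $\kappa\ge1$. Its integral is $2\sqrt{2H}/(1+\sqrt\kappa)$. ∎

*Proof of Theorem 2.* Apply (F4) to $X$ and $Y^\star$ on $[0,t]$, and let $t\to1$. By Lemma 7,
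$$\mathrm{KL}(\pi^+|\pi^\star)\le\frac12\int_0^1\|e_t\|_2^2\,dt\le e^{\ell_\nu}\frac{\log K}{K-1}\,H.\qquad∎$$

*Proof of Theorem 3.* We use the original variables. Fix $s\in(0,T)$. By H3, the drifts of the bridges from $x$ to $z$ and from $x$ to $z'$ differ by at most $L_U|z-z'|/(T-t)$. By (F4), their divergence on $[0,s]$ is at most
$$\frac{L_U^2\,s}{4T(T-s)}\,|z-z'|^2.$$
Condition on the initial point $x$, and couple $\pi(\cdot|x)$ and $\pi^\star(\cdot|x)$ optimally. Joint convexity and $\mathrm{T2}(\lambda_1)$ give the first bound below. The second is the same bound with the endpoints exchanged, since $\mathrm R^U$ is reversible:
$$\mathrm{KL}(Y_{[0,s]}|Y^\star_{[0,s]})\le\frac{L_U^2\,s\,H}{2T(T-s)\lambda_1},\qquad\mathrm{KL}(Y_{[s,T]}|Y^\star_{[s,T]})\le\frac{L_U^2(T-s)H}{2Ts\lambda_0}.$$
Next apply the upper bound in (F4) to $X$, and the lower bound to $Y$ on $[\delta,s]$ and on $[s,T-\delta]$. As $X$ and $Y$ have the same marginals,
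$$\begin{aligned}\mathrm{KL}(X_{[\delta,T-\delta]}|Y^\star_{[\delta,T-\delta]})&\le\mathrm{KL}(Y_\delta|Y_\delta^\star)+\frac14\int_\delta^{T-\delta}\|e_t\|_2^2\,dt\\&\le\mathrm{KL}(Y_{[0,s]}|Y^\star_{[0,s]})+\mathrm{KL}(Y_{[s,T]}|Y^\star_{[s,T]}).\end{aligned}$$
Keep only the two endpoints on the left, let $\delta\to0$, and choose $s/(T-s)=\sqrt{\lambda_1/\lambda_0}$. ∎

*Proof of Corollary 4.* (i) Let $D=\nabla^2U$. The mixed derivative of $\log p_s$ is $\frac12D\sinh(sD)^{-1}$, so H3 holds with $L_U=1$. Also $\pi^\star=F(x)G(z)e^{\langle x,Cz\rangle}$ for a matrix $C$. As in Lemma 6, the two conditional laws lie in $\mathcal C(\alpha_\mu,L_\mu)$ and $\mathcal C(\alpha_\nu,L_\nu)$. Apply (F1), (F2) and Theorem 3.

(ii) Letting $t\to0$ in H4 gives $p_T(\cdot|x)\in\mathcal C(\alpha,L)$. Since $\vartheta_{L_\nu}+\vartheta_L\le2\vartheta_M\le\vartheta_{4M}$, the density $\pi^\star(\cdot|x)\propto e^{-\psi}p_T(\cdot|x)$ lies in $\mathcal C(m,4M)$. By symmetry, so does the other conditional density, and we conclude as in (i). For the last claim, write
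$$e^{-\psi(z)}=\frac{\mathfrak p_\nu(z)\,e^{|z|^2/(2T)}}{\int p_T(z|x)\,e^{|z|^2/(2T)}e^{-\varphi(x)}\,\mathbf m(dx)}$$
and apply (F5) to the denominator. The argument for $\varphi$ is the same. ∎

## B Counterexamples to the Stated Rates

In both examples the stated rate tends to zero while the normalized problem stays fixed. IMF is always started from the product coupling.

**A Gaussian test case.** In the normalized setting with $d=1$, take $\mu=\mathrm N(0,1/\kappa)$ and $\nu=\mathrm N(0,1)$. The correlation $r>0$ of $\pi^\star$ solves $r/(1-r^2)=\kappa^{-1/2}$. Let $\kappa=4$, so that $r=\sqrt2-1$. The interpolant has variance $v_t=(1+t)^2/4$, and its projection has drift $(v_t'-1)y/(2v_t)$. Hence $\pi^+$ has correlation $\exp(-\frac12\int_0^1dt/v_t)=e^{-1}$, and $\pi^+\ne\pi^\star$.

The normalization (3) remains valid for $S(t)=\sin(\omega t)/\omega$, provided $S>0$ on $(0,T]$. We allow these Gaussian bridges below.

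**Lemma 9.** *Let $Y^\infty$ interpolate a product of nondegenerate centered isotropic Gaussians, using one of the above Gaussian bridges in each coordinate. Let $Y^N$ be interpolants, possibly for other references, with the same initial law and noise level $\sigma$. If $\delta_N=\mathrm{KL}(Y^N|Y^\infty)\to0$, then $\pi_N^+\to\pi_\infty^+$ weakly.*

*Proof.* Applying (F4) to the bridges gives $\int_0^T\|(b_t^N-b_t^\infty)(Y_t^N,Y_T^N)\|_2^2\,dt\le2\sigma^2\delta_N$. The drift $b_t^\infty$ is linear with coefficients $O(1/(T-t))$. The law of $Y_T^\infty$ given $Y_t^\infty$ is Gaussian with covariance $O(T-t)$. So (F2) and the chain rule give
$$\big\|\mathbb E[b_t^\infty(Y_t^N,Y_T^N)|Y_t^N]-f_t^\infty(Y_t^N)\big\|_2^2\le\frac{C\delta_N}{T-t}.$$
Together, these bounds give $\int_0^T\mathbb E|f_t^N-f_t^\infty|(X_t^N)\,dt=O(\sqrt{\delta_N})$. In each coordinate $f_t^\infty(y)=(v_t'-\sigma^2)y/(2v_t)$, where the variance $v_t$ is smooth and positive on $[0,T]$. Drive $X^N$ and $X^\infty$ by the same noise from the same point. Grönwall's inequality gives $\mathbb E|X_T^N-X_T^\infty|\to0$. ∎

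*Proof of Proposition 5(a).* Here a bare $\pi$ denotes the number. Let $T=1$. For small $\epsilon>0$ set $\omega=\pi-\epsilon$, $\omega_1=\pi-\epsilon/2$, $Q=7/\epsilon$ and $\chi(y)=(Q^2+\omega^2)e^{-y^2/2}$. Define
$$U_N(x)=\frac{x_1^2}{2N^4}+N^3x_1+\frac Q2x_2^2+N\tanh(x_1/N^2)\,\chi(x_2/N).$$
Let $W_N$ be $\frac12|\nabla U_N|^2-\Delta U_N$ minus its value at $0$. For fixed $\epsilon$ and uniformly in $x$, differentiation gives
$$\nabla^2U_N=\mathrm{diag}(0,Q)+O(1/N),\qquad\nabla W_N(0)=O(1/N),$$
$$\nabla^2W_N=\mathrm{diag}\big(0,\ Q^2+\tanh'(x_1/N^2)\,\chi''(x_2/N)\big)+O(1/N).$$
The second diagonal entry lies in $[-\omega^2,2Q^2]$ and tends pointwise to $-\omega^2$. Thus $W_N\to W_\infty:=-\omega^2x_2^2/2$ pointwise, and for large $N$
$$-\mathrm{diag}(1,\omega_1^2)\preceq\nabla^2W_N\preceq4Q^2\,\mathrm{Id},\qquad W_N\ge W_\infty-O(1/N)(1+|x|^2).\tag{4}$$

*The hypotheses hold.* Let $e^{-c_s^W}$ be the kernel of $e^{s(\Delta-W/2)}$. Up to a factor depending only on $s$ and $N$,
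$$p_s(z|x)=e^{(U_N(x)-U_N(z))/2}\,e^{-c_s^{W_N}(x,z)}.$$
For quadratic $W$, the Feynman–Kac formula gives
$$c_s^{W_N}-c_s^W=-\log\mathbb E\exp\Big(-\frac12\int_0^s(W_N-W)(Z_t)\,dt\Big),\tag{5}$$
where $Z$ is a Gaussian bridge with fixed covariance and mean linear in $(x,z)$. If $W_N-W$ is convex, then (5) is convex by Prékopa's theorem. If $W_N-W$ is concave, then (5) is concave by Hölder's inequality.

By (4), $\nabla^2c_s^{W_N}$ therefore lies between two Mehler Hessians. In each coordinate these have the form
$$\frac1{2S(s)}\begin{pmatrix}S'(s)&-1\\-1&S'(s)\end{pmatrix},\qquad S''=W''S,\quad S(0)=0,\quad S'(0)=1.$$
For $s\le1$, their eigenvalues lie between $-\frac{\omega_1}2\tan\frac{\omega_1}2\ge-Q$ and $Q\coth(Qs)\le(1+Q)/s$. So H3 holds with $L_U=2(1+Q)$. Moreover, for large $N$,
$$-\nabla_z^2\log p_s\succeq\tfrac12\,\mathrm{diag}(\cot1,\ Q+\omega_1\cot\omega_1)-O(1/N)\succeq0,$$
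so H4 holds with $\alpha=L=0$.

Take centered isotropic Gaussian marginals with $\alpha_\nu=2$ and $\alpha_\mu=\omega^2/(2\sin^2\omega)$. Assumptions H1 and H2 hold, and $\rho_{\rm s}=2(1+Q)/\alpha_\mu=O(\epsilon)$, independently of $N$.

*The limit $N\to\infty$.* Write $c_N=c_1^{W_N}$, including for $N=\infty$. By (4), (5) and dominated convergence, $c_N\to c_\infty$ pointwise. The Hessians are uniformly bounded, so
$$\eta_N:=\sup_{\gamma\in\Pi(\mu,\nu)}\int|c_N-c_\infty|\,d\gamma\to0.$$
On $\Pi(\mu,\nu)$ we have $\mathrm{KL}(\gamma|\pi_N^\star)=J_N(\gamma)-\min J_N$, where $J_N(\gamma)=\mathrm{KL}(\gamma|\mu\otimes\nu)+\int c_N\,d\gamma$ [Nut21]. Hence $\mathrm{KL}(\gamma|\pi_N^\star)$ and $\mathrm{KL}(\gamma|\pi_\infty^\star)$ differ by at most $2\eta_N$.

The log-density of $Y^N$ with respect to $Y^\infty$ is $(c_N-c_\infty)(Y_0,Y_1)-\frac12\int_0^1(W_N-W_\infty)(Y_t)\,dt$. Since $W_N$ is bounded below and $W_\infty\le0$, $\delta_N$ is finite. By (4),
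$$\delta_N\le\eta_N+O(1/N)\Big(1+\mathbb E\int_0^1|Y_t^N|^2dt\Big)\le\eta_N+O(1/N)(1+\delta_N).$$
The last step is the Donsker–Varadhan inequality for the Gaussian process $Y^\infty$. Thus $\delta_N\to0$.

If the rate $\rho_{\rm s}$ held for all large $N$, Lemma 9 and lower semicontinuity would give
$$\mathrm{KL}(\pi_\infty^+|\pi_\infty^\star)\le O(\epsilon)\,\mathrm{KL}(\mu\otimes\nu|\pi_\infty^\star).$$
The limit problem splits over the two coordinates. The second normalizes to the test case, so the left side exceeds a positive constant independent of $\epsilon$. Both coordinates have $\kappa\ge4$, so the divergence on the right stays bounded. This is impossible for small $\epsilon$. ∎

*Proof of Proposition 5(b).* Let $U=0$ and $T=\frac12$, so that $L_U=\alpha=1$ and $L=0$. Let $\bar\mu=\mathrm N(0,\frac14)$ and $\bar\nu_N\propto e^{-V}$, where $V'(z)=z(1+e^{z^4}/N)$. For large $q$, let $\mu$ and $\nu$ be the dilations of $\bar\mu$ by $1/q$ and of $\bar\nu_N$ by $q$. By (3), the problem for $(\mu,\nu)$ is equivalent to the normalized problem for $(\bar\mu,\bar\nu_N)$, whatever $q$ is.

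Put $R=2(\log(3Nq^2))^{1/4}$. For $r\ge R$,
$$V'(z+r)-V'(z)\ge2V'(r/2)\ge3q^2r.$$
For $r\le R$, concavity gives $\vartheta_{9q^4R^2}(r)\ge3q^2r$. Since $V$ is convex, it follows that $\bar\nu_N\in\mathcal C(3q^2,9q^4R^2)$, that is, $\nu\in\mathcal C(3,9q^2R^2)$. With $\alpha_\mu=4q^2$ we get $\Sigma=4q^2$ and
$$\rho_{\rm w}=\frac{e^{81R^2/4}}{8q^2}\longrightarrow0\qquad(q\to\infty).$$
If this rate were valid, then $\pi_N^+=\pi_N^\star$ in the normalized problem, for every $N$.

Now $\mathrm{KL}(\bar\nu_N|\mathrm N(0,1))\to0$ as $N\to\infty$. By Lemma 9, $\pi_N^+$ converges to the coupling $\pi^+$ of the test case. Entropic optimal couplings for a continuous nonnegative cost depend weakly continuously on the marginals [GNB22, Theorem 1.4], so $\pi_N^\star$ converges to the coupling $\pi^\star$ of the test case. These two limits differ, a contradiction. ∎
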